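\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\barr}{\operatorname{bar}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bref}[1]{\textbf{\ref{#1}}}
\newcommand{\beqref}[1]{\textbf{(\ref{#1})}}

\begin{document}

\title[Cutters as limits of twice extrapolated projections]{Continuous cutters as limits of twice extrapolated projections, and the number of blocks needed to approximate them}
\author{Claude}
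\date{Autonomous unpublished manuscript}

\begin{abstract}
Given finitely many cutters which have a common fixed point in a Hilbert space, Pierra's extrapolation combines them into a new cutter. We ask which operators can be reached by repeating this operation, with constant weights, starting from orthogonal projections. We show that two rounds, applied to projections onto half-spaces, approximate every continuous cutter uniformly on compact sets, and that one round does not. We also determine all the limits when a given convex set has to remain fixed. In dimension $d\geq 2$ the second round needs only $12d-11$ operators, whatever the cutter and the accuracy, and $d-1$ operators are not enough. Consequently, every finite run of the extrapolated block-iterative method, with arbitrary cutters and dynamic weights, is reproduced to any accuracy by the extrapolated parallel subgradient projection method with constant weights and $12d-11$ convex inequalities.
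\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background:}
Given a real Hilbert space $X$, an operator $T:X\to X$ is a \emph{cutter} if its fixed point set $\Fix(T)$ is nonempty and $\ip{x-T(x)}{q-T(x)}\leq 0$ for all $x\in X$ and $q\in\Fix(T)$. This class goes back to \cite{BC01,Com01} and is treated at length in \cite{Ceg12}. Censor, Reem and Zaknoon \cite[Algorithm 4.1]{CRZ} seek a common fixed point of cutters $T_1,\ldots,T_m$ by the extrapolated block-iterative method
\begin{equation}\label{eq:Alg}
x^{k+1}:=x^k+\lambda_k\sum_{i=1}^m w_k(i)\big(T_i(x^k)-x^k\big),\qquad \tau_1\leq\lambda_k\leq(2-\tau_2)L(x^k,w_k),
\end{equation}
and prove convergence theorems for continuous cutters. Here $\tau_1,\tau_2\in(0,1]$, the weights $w_k(i)$ are nonnegative with sum $1$, and
\[
L(x,w):=\frac{\sum_i w(i)\|T_i(x)-x\|^2}{\|\sum_i w(i)(T_i(x)-x)\|^2}
\]
is the extrapolation factor of Pierra \cite{Pie84}, taken to be $1$ when the denominator vanishes.

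Behind such methods lies a stability property: for fixed $w$, the step of length $L(x,w)$ is again a cutter (see \cite[Proposition 2.4]{Com01} and \cite[Lemma 3.7]{CRZ}). Extrapolation is therefore an operation on cutters, and it can be repeated. This suggests the converse question. \emph{Which operators can be built from orthogonal projections by repeated extrapolation? Do they retain any property of projections, other than being continuous cutters, which a convergence analysis might exploit?} Plain averaging retains a lot, since it never leaves the class of firmly nonexpansive operators.

We have not found this question in the literature. The closest works known to us are those of Bauschke, Wang, Wang and Xu \cite{BWWX15,BWWX18} on subgradient projections. In \cite{BWWX18} they characterize the operators which are subgradient projections of convex functions, and show that this subclass of the cutters is not even stable under averaging. One round of extrapolation produces a subgradient projection, so those works bear on the first round. A second round produces an operator of the extrapolated parallel subgradient projection method of Dos Santos \cite{DS87} and Combettes \cite{Com97}. We know of no description of these operators or of their limits.

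Three results from other areas are similar in spirit, although we do not use them. In \cite{PRTW21} the resolvents of a class of maximally monotone operators are approximated by means of nonexpansive neural networks. Debreu \cite{Deb74} showed that the sum of the excess demands of $d$ consumers of $d$ goods is essentially arbitrary. Ekeland and Nirenberg \cite{EN02} studied when a smooth differential form is locally a positive combination of differentials of convex functions. In their problem the coefficients are free functions, whereas in ours they are dictated by the convex functions and by finitely many constants.

\subsection{Contribution:}
Our answer has three parts. First, in any real Hilbert space, we determine the closure of the class generated by the projections onto the convex supersets of a given set $C$, and show that two rounds of extrapolation already give a dense subclass (Theorem \bref{thm:Closure}). In particular, all continuous cutters are reached. Second, in dimension $d\geq2$, every continuous cutter is a limit of extrapolations of only $12d-11$ subgradient projections, each obtained from one block of half-spaces (Theorem \bref{thm:Width}). Hence general cutters and dynamic weights lead to no finite trajectories beyond the limits of those of the method of \cite{Com97,DS87} with constant weights (Corollary \bref{cor:Runs}). Third, we show that two rounds are necessary, that at least $d$ blocks are necessary, and that in general one cannot both prescribe $C$ and bound the number of blocks (Theorem \bref{thm:Lower} and Proposition \bref{prop:Ball}).

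The bound on the number of blocks relies on fast oscillations of small amplitude, an idea borrowed from convex integration \cite{Gro86,Nash54}. The point here is that the oscillations can be arranged so that convexity survives them.

\subsection{Paper layout:}
Section \bref{sec:Prelim} fixes the notation. Section \bref{sec:Blocks} contains the constructions. The approximation theorems and their limitations appear in Section \bref{sec:Theorems}, and Section \bref{sec:Conclusion} records what remains open.

\section{Preliminaries}\label{sec:Prelim}
Throughout, $X$ is a real Hilbert space and $C\subseteq X$ is nonempty, closed and convex. We write $P_C$ for the orthogonal projection onto $C$, $B[x,\rho]$ for a closed ball, and $s_+:=\max\{s,0\}$. Half-spaces are closed. The function $\dist(\cdot,C)^2$ is convex and has the continuous gradient $2(\Id-P_C)$. The barrier cone of $C$ is the convex cone $\barr(C):=\{a\in X\mid \sup_{q\in C}\ip{a}{q}<\infty\}$, and we let $V_C:=\barr(C)^{\perp}$. Since $C$ is the intersection of the half-spaces containing it, $C+V_C=C$, and $V_C$ consists of $0$ and the directions of the lines contained in $C$.

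The \emph{displacement} of $T:X\to X$ is $D_T:=\Id-T$. We call $T$ a \emph{$C$-cutter} if
\begin{equation}\label{eq:Cutter}
\ip{D_T(x)}{x-q}\geq\|D_T(x)\|^2\qquad\text{for all }x\in X,\ q\in C.
\end{equation}
A cutter is a $C$-cutter for every $C\subseteq\Fix(T)$. Inequality \beqref{eq:Cutter} says that $T(x)$ lies in the ball which has the segment $[q,x]$ as a diameter. Hence convex combinations of $C$-cutters are $C$-cutters, and any two $C$-cutters $S$ and $T$ satisfy
\begin{equation}\label{eq:Near}
\|S(x)-T(x)\|\leq\dist(x,C),\qquad \|D_T(x)\|\leq\dist(x,C).
\end{equation}

Let $\iota(v):=v/\|v\|^2$ for $v\neq0$, and $\iota(0):=0$. Given cutters $T_1,\ldots,T_m$ with a common fixed point, and positive numbers $w_1,\ldots,w_m$, their \emph{extrapolation} is the operator $S$ defined by
\begin{equation}\label{eq:Ext}
D_S:=\Big(\sum_i w_i\|D_{T_i}\|^2\Big)\,\iota\Big(\sum_i w_iD_{T_i}\Big).
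\end{equation}
A common factor of the weights does not affect \beqref{eq:Ext}, so we need not normalize them. When their sum is $1$, the operator $S$ performs the step \beqref{eq:Alg} with relaxation parameter $L(x,w)$. We refer to the two sums in \beqref{eq:Ext} as the \emph{scalar sum} and the \emph{vector sum}. The next lemma is known (see \cite{Com01,CRZ}), and we include its short proof.

\begin{lem}\label{lem:Ext}
The extrapolation, and the convex combination with positive weights, of cutters $T_i$ with $F:=\cap_i\Fix(T_i)\neq\emptyset$ are cutters whose fixed point set is $F$. They are continuous if all the $T_i$ are.
\end{lem}
\begin{proof}
Let $a$ and $v$ be the scalar and vector sums at $x$. By \beqref{eq:Cutter},
\begin{equation}\label{eq:Sum}
\ip{v}{x-q}\geq a\qquad\text{for all }q\in F.
\end{equation}
Thus $v=0$ exactly when $x\in F$, which identifies both fixed point sets and settles the case of convex combinations. Multiplying \beqref{eq:Sum} by $a/\|v\|^2$ gives \beqref{eq:Cutter} for $S$. Continuity is clear outside $F$, and on $F$ it follows from \beqref{eq:Near}.
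\end{proof}

\begin{rem}\label{rem:Sums}
We have $\|\iota(u)-\iota(v)\|=\|u-v\|/(\|u\|\|v\|)$ for $u,v\neq0$. Hence, if $a_n\to a$ and $v_n\to v$ uniformly on a compact set on which $a$ and $v$ are continuous and $v$ has no zero, then $a_n\iota(v_n)\to a\iota(v)$ uniformly there. So it will be enough to approximate the two sums in \beqref{eq:Ext}.
\end{rem}

\begin{defin}
We denote by $\G(C)$ the smallest class of operators which contains $P_Q$ for every closed and convex $Q\supseteq C$ and is stable under extrapolations and convex combinations. A \emph{block operator over $C$} is an extrapolation of the projections onto finitely many half-spaces containing $C$. A \emph{two-level operator over $C$ with $N$ blocks} is an extrapolation of $N$ block operators over $C$.
\end{defin}

Write the half-spaces of a block as $\{\ell_i\leq0\}$, where $\ell_i$ is affine and $\|\nabla\ell_i\|=1$, and call $p:=\sum_i w_i(\ell_i)_+^2$ the corresponding \emph{block function}. The displacement of the block operator is
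\begin{equation}\label{eq:Block}
D_p:=2p\,\iota(\nabla p).
\end{equation}
The block is over $C$ if and only if $p$ vanishes on $C$. The convex function $f:=\sqrt p$ satisfies $D_p=f\iota(\nabla f)$ wherever $f>0$, so the block operator is the subgradient projection associated with the inequality $f\leq0$.

\section{Results related to block operators}\label{sec:Blocks}
We first show that a block can imitate a smooth subgradient projection, up to a large constant factor.

\begin{lem}\label{lem:Imitate}
Let $f$ be convex and continuously differentiable on an open convex set $\Omega\subseteq X$, let $Z:=\{x\in\Omega\mid f(x)\leq0\}$ be nonempty, and let $K\subseteq\Omega\setminus Z$ be nonempty and compact. For every $\varepsilon>0$ there are a number $c\geq1/\varepsilon$ and a block function $p$, vanishing on $Z$ and positive on $K$, such that $\|cD_p-f\iota(\nabla f)\|\leq\varepsilon$ on $K$.
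\end{lem}
\begin{proof}
By convexity, $\nabla f$ has no zero in $K$. For $y\in K$ let $\ell_y(x):=f(y)+\ip{\nabla f(y)}{x-y}$. Then $\ell_y\leq f$ on $\Omega$. If $\ell_y(x)=f(x)$, then $x$ minimizes $f-\ell_y$, and so $\nabla f(y)=\nabla f(x)$. Fix $\eta>0$. By compactness, there is $\gamma\in(0,\frac12\min_Kf)$ such that for $x,y\in K$,
\begin{equation}\label{eq:Tangent}
\ell_y(x)\geq f(x)-2\gamma\quad\Longrightarrow\quad\left\|\frac{\nabla f(y)}{\ell_y(x)}-\frac{\nabla f(x)}{f(x)}\right\|\leq\eta,
\end{equation}
and there is a finite $Y\subseteq K$ with $\max_{y\in Y}\ell_y\geq f-\gamma$ on $K$. The function $p_n:=\sum_{y\in Y}(\ell_y)_+^n$ satisfies
\[
\frac{\nabla p_n(x)}{np_n(x)}=\frac{\sum_{y\in Y}\ell_y(x)_+^{n-1}\nabla f(y)}{\sum_{y\in Y}\ell_y(x)_+^n},\qquad x\in K.
\]
Since $p_n\geq(f-\gamma)^n$ on $K$, the terms with $\ell_y(x)<f(x)-2\gamma$, divided by $p_n(x)$, tend to $0$ uniformly as $n\to\infty$, both in the numerator and in the denominator. Without them the quotient is a convex combination of vectors $\nabla f(y)/\ell_y(x)$ to which \beqref{eq:Tangent} applies. So we can fix $n\geq\max\{4,2/\varepsilon\}$ such that $\|\nabla p_n/(np_n)-\nabla f/f\|\leq2\eta$ on $K$.

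For all $s\leq b:=\max_Kf$ we have
\[
s_+^n=\frac{n(n-1)(n-2)}{2}\int_0^b(s-t)_+^2\,t^{n-3}\,dt,
\]
and the Riemann sums converge uniformly in $s\leq b$, together with their first derivatives. Replacing each $(\ell_y)_+^n$ by a fine Riemann sum gives a block function $p$ which is positive on $K$ and satisfies $\|\nabla p/(np)-\nabla f/f\|\leq3\eta$ there. Its half-spaces $\{\ell_y\leq t\}$, $t>0$, contain $Z$. With $c:=n/2$ we have $cD_p=\iota(\nabla p/(np))$, while $f\iota(\nabla f)=\iota(\nabla f/f)$. The assertion follows by taking $\eta$ small.
\end{proof}

The next lemma lets us switch a projection off outside a convex set.

\begin{lem}\label{lem:Switch}
Let $\psi:X\to\R$ be convex and continuously differentiable, and let $t\in\R$ satisfy $C\subseteq\{\psi\leq t\}$. Given a half-space $H\supseteq C$, a compact set $K\subseteq\{\psi>t\}$ and $\eta>0$, there is a block operator $R$ over $C$ such that $R=P_H$ on $\{\psi\leq t\}$ and $\|D_R\|\leq\eta$ on $K$.
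\end{lem}
\begin{proof}
If $K=\emptyset$, take $R:=P_H$. Otherwise Lemma \bref{lem:Imitate}, with $f:=\psi-t$ and a small $\varepsilon$, gives a block function $p$ such that $\|D_p\|\leq\eta/2$ and $\nabla p\neq0$ on $K$, while $p$ and $\nabla p$ vanish on $\{\psi\leq t\}$. Write $H=\{\ell\leq0\}$ with $\|\nabla\ell\|=1$, and let $R$ correspond to the block function $p+\kappa\ell_+^2$, where $\kappa>0$. By \beqref{eq:Block}, $R=P_H$ on $\{\psi\leq t\}$ for every $\kappa$, and $D_R\to D_p$ uniformly on $K$ as $\kappa\to0$.
\end{proof}

As a result, a second round of extrapolation with constant weights can replace log-concave weights which depend on the point.

\begin{prop}\label{prop:Freeze}
For $i\in\{1,\ldots,m\}$ let $H_i\supseteq C$ be a half-space, let $D_i:=\Id-P_{H_i}$, and let $\psi_i:X\to\R$ be convex and continuously differentiable. Suppose that $K$ is nonempty, compact and disjoint from $\cap_iH_i$, and that $\sup_C\psi_i\leq\min_K\psi_i$ for all $i$. Then
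\begin{equation}\label{eq:Variable}
\Big(\sum_ie^{-\psi_i}\|D_i\|^2\Big)\,\iota\Big(\sum_ie^{-\psi_i}D_i\Big)
\end{equation}
is a uniform limit on $K$ of displacements of two-level operators over $C$.
\end{prop}
\begin{proof}
Let $A:=\max_i\max_Ke^{-\psi_i}$. Given $\eta>0$, put $t_{i,s}:=\min_K\psi_i+s\eta$, and choose $n$ such that $t_{i,n}>\max_K\psi_i$ for all $i$. For $0\leq s\leq n$, Lemma \bref{lem:Switch} gives a block operator $R_{i,s}$ over $C$ which equals $P_{H_i}$ on $\{\psi_i\leq t_{i,s}\}$ and whose displacement has norm at most $\eta$ on $K\cap\{\psi_i\geq t_{i,s+1}\}$. Give it the weight $e^{-t_{i,s}}-e^{-t_{i,s+1}}$ if $s<n$, and the weight $e^{-t_{i,n}}$ if $s=n$.

Fix $i$ and $x\in K$, and let $r$ satisfy $t_{i,r}\leq\psi_i(x)<t_{i,r+1}$. The blocks with $s>r$ have displacement $D_i(x)$ at $x$, and their total weight $e^{-t_{i,r+1}}$ is within $A\eta$ of $e^{-\psi_i(x)}$. The block with $s=r$ has weight at most $A\eta$, and its displacement is bounded by $\dist(x,C)$. The blocks with $s<r$ have total weight at most $A$, and their displacements are bounded by $\eta$. Hence, as $\eta\to0$, the scalar and vector sums of the family $\{R_{i,s}\}$ converge uniformly on $K$ to the two sums in \beqref{eq:Variable}. The second of these has no zero in $K$, by \beqref{eq:Sum}, and Remark \bref{rem:Sums} applies.
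\end{proof}

The number of blocks in Proposition \bref{prop:Freeze} grows with the accuracy. The next two results will allow us to avoid this. The first provides a fixed number of convex functions, all minimized at the origin, whose gradients generate almost a half-space at every other point.

\begin{lem}\label{lem:Cone}
Let $\dim X=d\in[2,\infty)$ and $\sigma\in(0,1]$. There are $6(d-1)$ nonnegative convex functions $\varphi_j\in C^2(X)$, with $\varphi_j(0)=0$, such that for each $x\neq0$, every $v$ with $\ip{v}{x}\geq\sigma\|v\|\|x\|$ is a nonnegative combination of the vectors $\nabla\varphi_j(x)$.
\end{lem}
\begin{proof}
\textbf{Step 1: a family of planes.} Identify $X$, as a linear space, with the polynomials of degree at most $d-1$. For $k\in\{1,\ldots,2d-2\}$ define $A_k:X\to\R^2$ by $A_kx:=(x(k),(-1)^kx'(k))$, and let $J(a,b):=(-b,a)$. Then
\[
\ip{JA_kx}{A_ky}=(-1)^kW(k),\qquad\text{where }W:=xy'-x'y.
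\]
The Wronskian $W$ has degree at most $2d-4$, so its finite difference of order $2d-3$ vanishes:
\[
\sum_{k=1}^{2d-2}\binom{2d-3}{k-1}(-1)^kW(k)=0.
\]
If none of the numbers $\ip{JA_kx}{A_ky}$ is positive, then all of them vanish. In this case $W\equiv0$, and $x$ and $y$ are linearly dependent. By compactness, there is $c>0$ such that
\begin{equation}\label{eq:Planes}
\max_k\ip{JA_kx}{A_ky}\geq c\|y\|\qquad\text{whenever }\|x\|=1\text{ and }y\perp x.
\end{equation}
Put $\Lambda:=\max_k\|A_k\|^2$ and $\mu:=c\sigma/(2\Lambda)$.

\textbf{Step 2: spiral functions in the plane.} Let $u(t):=(\cos t,\sin t)$ and
\[
F(z):=\int_0^{2\pi}e^{3t/\mu}\ip{z}{u(t)}_+^3\,dt,\qquad z\in\R^2.
\]
This function is nonnegative, convex and of class $C^2$, and $F(0)=0$. If $r>0$ and $\pi/2<\vartheta<3\pi/2$, then
\[
F(ru(\vartheta))=r^3e^{3\vartheta/\mu}\int_{-\pi/2}^{\pi/2}e^{3s/\mu}\cos^3s\,ds.
\]
So on an open half-plane $\nabla F(z)$ is a positive multiple of $Jz+\mu z$. Let $F_1,F_2,F_3$ be the compositions of $F$ with the rotations by $0$, $2\pi/3$ and $4\pi/3$. For each $z\neq0$, at least one $\nabla F_i(z)$ is a positive multiple of $Jz+\mu z$.

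\textbf{Step 3: the cone.} Let the $\varphi_j$ be the $3(2d-2)$ functions $F_i\circ A_k$. By homogeneity we may assume that $\|x\|=1$. By Step 2, the cone generated by the $\nabla\varphi_j(x)$ contains all the vectors $v_k:=A_k^*(JA_kx+\mu A_kx)$. By Farkas' lemma, it suffices to show that $\ip{v}{y}\leq0$ whenever $\ip{v_k}{y}\leq0$ for all $k$.

Write such a $y$ as $y_0+\beta x$ with $y_0\perp x$. By \beqref{eq:Planes}, there is $k$ with $A_kx\neq0$ and $\ip{JA_kx}{A_ky_0}\geq c\|y_0\|$ (if $y_0=0$, apply \beqref{eq:Planes} to any unit vector orthogonal to $x$). Since $\mu\Lambda\leq c/2$,
\[
0\geq\ip{v_k}{y}\geq\tfrac{c}{2}\|y_0\|+\beta\mu\|A_kx\|^2.
\]
Thus $\beta\leq0$ and $\|y_0\|\leq\sigma|\beta|$. Consequently, $\ip{v}{y}\leq\|v\|\|y_0\|-|\beta|\sigma\|v\|\leq0$.
\end{proof}

The second result says that two blocks can add to the vector sum an arbitrary nonnegative continuous multiple of $\nabla\varphi$, while adding almost nothing to the scalar sum.

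\begin{prop}\label{prop:Pair}
Let $\dim X<\infty$, and let $\varphi\in C^2(X)$ be nonnegative and convex, with $\varphi(0)=0$. Let $K\subseteq B[0,1]\setminus\{0\}$ be nonempty and compact, and let $h:K\to[0,\infty)$ be continuous. For every $\varepsilon>0$ there are block operators $R_\pm$ over $\{0\}$ and numbers $w_\pm>0$ such that, on $K$,
\[
\|w_+D_{R_+}+w_-D_{R_-}-h\nabla\varphi\|\leq\varepsilon,\qquad w_+\|D_{R_+}\|^2+w_-\|D_{R_-}\|^2\leq\varepsilon.
\]
\end{prop}
\begin{proof}
\textbf{Step 1: reductions.} Adding a small positive multiple of $\|x\|^2$ to $\varphi$ changes $h\nabla\varphi$ arbitrarily little. So we may assume that $\nabla^2\varphi$ is positive definite, and that $\varphi>0$ and $\nabla\varphi\neq0$ on $K$. The function $h\|\nabla\varphi\|^2$ is a uniform limit on $K$ of functions $G$, each the square of a polynomial plus a positive constant. Hence it suffices to treat $G\iota(\nabla\varphi)$, for such a $G$, in place of $h\nabla\varphi$. Choose $b\in(0,\frac12\inf_XG)$ and let $a:=\sqrt{(G-2b)/(G+2b)}$. Then $a:X\to(0,1)$ is smooth and
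\begin{equation}\label{eq:G}
G=2b\,\frac{1+a^2}{1-a^2}.
\end{equation}

\textbf{Step 2: two oscillations in opposite phases.} For $|r|<1$ and $s\in\R$ let
\[
\Gamma(r,s):=2\sum_{k=1}^\infty\frac{r^k\sin ks}{k},\qquad\Pi(r,s):=1+\partial_s\Gamma(r,s)=\frac{1-r^2}{1-2r\cos s+r^2}.
\]
The Poisson kernel $\Pi$ satisfies
\begin{equation}\label{eq:Poisson}
\frac1{\Pi(r,s)}+\frac1{\Pi(-r,s)}=2\,\frac{1+r^2}{1-r^2},
\end{equation}
which does not depend on $s$. For a positive integer $n$ define
\[
\Phi_\pm:=\varphi+\tfrac1n\Gamma(\pm a,n\varphi),
\]
and note that $\Phi_\pm(0)=0$. In what follows, $\Gamma$, $\Pi$ and their derivatives are evaluated at $(\pm a,n\varphi)$. By periodicity in $s$, on $B[0,2]$ they are bounded, and $\Pi$ is bounded away from $0$, independently of $n$. Uniformly on this ball,
\begin{equation}\label{eq:Grad}
\Phi_\pm=\varphi+O(1/n),\qquad\nabla\Phi_\pm=\Pi\,\nabla\varphi+O(1/n).
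\end{equation}
Therefore $\Phi_\pm>0$ on $K$ for large $n$, and \beqref{eq:G}--\beqref{eq:Grad} give
\begin{equation}\label{eq:Target}
b\,\iota(\nabla\Phi_+)+b\,\iota(\nabla\Phi_-)=G\,\iota(\nabla\varphi)+O(1/n)\qquad\text{on }K.
\end{equation}

\textbf{Step 3: recovering convexity.} Uniformly over $B[0,2]$ and over unit vectors $\xi$,
\begin{align*}
\ip{\nabla^2\Phi_\pm\,\xi}{\xi}={}&\Pi\,\ip{\nabla^2\varphi\,\xi}{\xi}+n\,\partial_s\Pi\,\ip{\nabla\varphi}{\xi}^2\\
&\pm2\,\partial_r\Pi\,\ip{\nabla a}{\xi}\ip{\nabla\varphi}{\xi}+O(1/n).
\end{align*}
If $\xi\perp\nabla\Phi_\pm$, then $\ip{\nabla\varphi}{\xi}=O(1/n)$ by \beqref{eq:Grad}. In this case all the terms on the right are $O(1/n)$ except for the first, which is bounded below by a positive constant. Fix $n$ so large that the left side is positive for all such $\xi$, that $\Phi_\pm>0$ on $K$, and that the error in \beqref{eq:Target} is at most $\varepsilon/3$.

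We now use a classical convexification (compare \cite{Deb52}). The function $f_\pm:=e^{M\Phi_\pm}-1$ satisfies
\[
\ip{\nabla^2f_\pm\,\xi}{\xi}=Me^{M\Phi_\pm}\big(\ip{\nabla^2\Phi_\pm\,\xi}{\xi}+M\ip{\nabla\Phi_\pm}{\xi}^2\big).
\]
On the compact set of pairs $(x,\xi)$ with $\|x\|\leq2$, $\|\xi\|=1$ and $\ip{\nabla^2\Phi_\pm(x)\xi}{\xi}\leq0$, the continuous function $\ip{\nabla\Phi_\pm(x)}{\xi}^2$ has no zero. Hence $f_\pm$ is convex on $B[0,2]$ for all large $M$. Also, $f_\pm(0)=0$, while on $K$ we have $f_\pm>0$ and
\[
Mf_\pm\,\iota(\nabla f_\pm)=(1-e^{-M\Phi_\pm})\,\iota(\nabla\Phi_\pm).
\]
So we can fix $M$ such that both functions are convex on $B[0,2]$ and the sum of the two fields $bMf_\pm\iota(\nabla f_\pm)$ is within $2\varepsilon/3$ of $G\iota(\nabla\varphi)$ on $K$.

\textbf{Step 4: passing to blocks.} Apply Lemma \bref{lem:Imitate} to $f_\pm$ on the interior of $B[0,2]$, with accuracy $\eta$. It gives block operators $R_\pm$ over $\{0\}$ and numbers $c_\pm\geq1/\eta$. Put $w_\pm:=bMc_\pm$. As $\eta\to0$, we have $w_\pm D_{R_\pm}\to bMf_\pm\iota(\nabla f_\pm)$ and $w_\pm\|D_{R_\pm}\|^2=\|w_\pm D_{R_\pm}\|^2/w_\pm\to0$, uniformly on $K$.
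\end{proof}

\section{The approximation theorems and their limitations}\label{sec:Theorems}
We say that $T:X\to X$ is \emph{approximable} by a class of operators if for every compact $K_0\subseteq X$ and every $\varepsilon>0$ some $S$ in the class satisfies $\|S-T\|\leq\varepsilon$ on $K_0$.

\begin{thm}\label{thm:Closure}
Let $X$ be a real Hilbert space, and let $C\neq X$ be nonempty, closed and convex. The following assertions about $T:X\to X$ are equivalent:
\begin{enumerate}[(i)]
\item $T$ is approximable by two-level operators over $C$.
\item $T$ is approximable by $\G(C)$.
\item $T$ is a continuous $C$-cutter, and $T(x+v)=T(x)+v$ for all $x\in X$ and $v\in V_C$.
\end{enumerate}
In particular, a continuous cutter $T$ is approximable by two-level operators over any such $C\subseteq\Fix(T)$ which contains no line, for instance over a single fixed point.
\end{thm}
\begin{proof}
Clearly (i) implies (ii).

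\textbf{Proof that (ii) implies (iii):} If $Q\supseteq C$ is closed and convex, then $V_C\subseteq V_Q$, so $P_Q$ satisfies (iii). By Lemma \bref{lem:Ext} and \beqref{eq:Ext}, so does every member of $\G(C)$. The inequalities and identities in (iii) pass to $T$. So does continuity, since a convergent sequence together with its limit is compact.

\textbf{Proof that (iii) implies (i):} Replacing $q$ by $q+tv$ in \beqref{eq:Cutter}, where $v\in V_C$ and $t\in\R$, shows that $D_T$ takes its values in $V_C^\perp$. Moreover, $D_T=D_T\circ P_{V_C^\perp}$. So it suffices to treat the restriction of $T$ to $V_C^\perp$, with $C\cap V_C^\perp$ in place of $C$, and then to add $V_C$ to each of the half-spaces. Thus we may assume that $V_C=\{0\}$, which means that the subspace $\barr(C)-\barr(C)$ is dense.

Fix $K_0$ and $\varepsilon$. After replacing $T$ by $(1-\theta)T+\theta P_C$ with a small $\theta>0$, we may assume that $\ip{D_T(x)}{x-P_C(x)}\geq\theta\dist(x,C)^2$, and hence that $D_T$ has no zero outside $C$. By \beqref{eq:Near}, it is enough to approximate $T$ on $K:=\{x\in K_0\mid\dist(x,C)\geq\varepsilon\}$, and we may assume that $K\neq\emptyset$.

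For $y\in K$ the half-space $H_y:=\{z\mid\ip{y-T(y)}{z-T(y)}\leq0\}$ contains $C$. The vector $D_y(x):=x-P_{H_y}(x)$ is jointly continuous in $(x,y)$, and $D_x(x)=D_T(x)$. Given $\eta>0$, choose $\rho>0$ such that $\|D_y(x)-D_T(x)\|\leq\eta$ whenever $x,y\in K$ and $\|x-y\|\leq4\rho$. Cover $K$ by balls $B[y_i,\rho]$ with $y_1,\ldots,y_m\in K$, and choose $z_i=a_i-b_i\in B[y_i,\rho]$ with $a_i,b_i\in\barr(C)$. Let
\[
\alpha_i(x):=\frac{e^{-n\|x-z_i\|^2}}{\sum_je^{-n\|x-z_j\|^2}}.
\]
Each $x\in K$ is within $2\rho$ of some $z_j$, and $\|x-y_i\|>4\rho$ implies $\|x-z_i\|>3\rho$. So the indices with $\|x-y_i\|>4\rho$ have total weight at most $me^{-5n\rho^2}$. By taking $\eta$ small and then $n$ large, we make $\sum_i\alpha_iD_{y_i}$ and $\sum_i\alpha_i\|D_{y_i}\|^2$ as close as we wish, uniformly on $K$, to $D_T$ and $\|D_T\|^2$. In view of Remark \bref{rem:Sums}, we can thus ensure that $K$ is disjoint from $\cap_iH_{y_i}$ and that
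\begin{equation}\label{eq:Soft}
\Big(\sum_i\alpha_i\|D_{y_i}\|^2\Big)\,\iota\Big(\sum_i\alpha_iD_{y_i}\Big)
\end{equation}
is within $\varepsilon/2$ of $\|D_T\|^2\iota(D_T)=D_T$ on $K$.

Now put $a:=\sum_ja_j$ and consider the convex functions
\[
\psi_i(x):=M\dist(x,C)^2+2n\ip{a-z_i}{x}+n\|z_i\|^2.
\]
The difference $\psi_i(x)-n\|x-z_i\|^2$ does not depend on $i$, so \beqref{eq:Soft} coincides with \beqref{eq:Variable}. Since $a-z_i\in\barr(C)$, the number $\sup_C\psi_i$ is finite. It does not depend on $M$, whereas $\min_K\psi_i\to\infty$ as $M\to\infty$. Hence Proposition \bref{prop:Freeze} applies for large $M$, and it gives the required operator.
\end{proof}

\begin{rem}
The vector sum of the approximating operator has no zero in $K$. Therefore we may add $P_C$, with a small weight, to the second round, and obtain approximations whose fixed point set is exactly $C$. The condition involving $V_C$ is not automatic: it fails for the cutter $(s,t)\mapsto(s,t/(2+s^2))$ on $\R^2$ and its fixed point set $C=\R\times\{0\}$.
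\end{rem}

If only one fixed point has to be preserved, then the number of blocks can be bounded in terms of the dimension alone.

\begin{thm}\label{thm:Width}
Let $\dim X=d\in[2,\infty)$, let $T:X\to X$ be a continuous cutter, and let $q\in\Fix(T)$. Then $T$ is approximable by two-level operators with $12d-11$ blocks whose only fixed point is $q$.
\end{thm}
\begin{proof}
After a translation and a dilation, $q=0$ and the given compact set lies in $B[0,1]$. Replace $T$ by $(1-\theta)T+\frac\theta2\Id$ with a small $\theta>0$. Then $\|T(x)-x/2\|<\|x\|/2$ for $x\neq0$, that is, $\ip{D_T(x)}{x}>\|D_T(x)\|^2$. Given $\varepsilon\in(0,1)$, by \beqref{eq:Near} it is enough to approximate $T$ on $K:=\{x\mid\varepsilon\leq\|x\|\leq1\}$.

The field $v(x):=\|x\|^2\iota(D_T(x))-x$ is continuous on $K$, and it satisfies
\begin{equation}\label{eq:v}
\ip{v(x)}{x}>0,\qquad D_T(x)=\|x\|^2\,\iota(x+v(x)).
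\end{equation}
Choose $\sigma\in(0,1]$ with $\ip{v(x)}{x}\geq\sigma\|v(x)\|\|x\|$ on $K$, and take the functions $\varphi_j$ of Lemma \bref{lem:Cone}. At each point of $K$ the vector $v$ is a nonnegative combination of the $\nabla\varphi_j$. Given $\eta>0$, the same coefficients represent $v$ up to an error $\eta$ near that point. A partition of unity therefore gives continuous functions $h_j\geq0$ with $\|v-\sum_jh_j\nabla\varphi_j\|\leq\eta$ on $K$.

Apply Proposition \bref{prop:Pair}, with accuracy $\eta$, to each pair $(\varphi_j,h_j)$. This gives $12(d-1)$ weighted block operators over $\{0\}$. Add to them, with weight $1$, the operator whose block function is $\|x\|^2=\sum_i\big((x_i)_+^2+(-x_i)_+^2\big)$, in orthonormal coordinates. Its displacement is $x$. By Lemma \bref{lem:Ext}, the extrapolation $S$ of these $12d-11$ operators has $\Fix(S)=\{0\}$. As $\eta\to0$, its scalar sum tends to $\|x\|^2$ and its vector sum tends to $x+v(x)\neq0$, uniformly on $K$. By \beqref{eq:v} and Remark \bref{rem:Sums}, $D_S\to D_T$ uniformly on $K$.
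\end{proof}

The cutters in the next corollary need not be continuous, and their number is arbitrary.

\begin{cor}\label{cor:Runs}
Let $\dim X=d\in[2,\infty)$, and let $x^0,\ldots,x^n$ be generated by \beqref{eq:Alg} from cutters with a common fixed point $q$. For every $\varepsilon>0$ there are $12d-11$ continuous subgradient projections, whose only common fixed point is $q$, and a positive weight vector $w$, with the following property. If \beqref{eq:Alg} is applied to them from $\widetilde x^0:=x^0$, with $w_k:=w$ and $\lambda_k:=(2-\tau_2)L(\widetilde x^k,w)$, then $\|\widetilde x^k-x^k\|\leq\varepsilon$ for all $k\leq n$.
\end{cor}
\begin{proof}
Assume that $q=0$, and let $\gamma:=2-\tau_2$. The point $x^k+(x^{k+1}-x^k)/\gamma$ lies between $x^k$ and its image under the extrapolation of the cutters with $w_k(i)>0$. By Lemma \bref{lem:Ext}, it equals $(x^k+\|x^k\|u_k)/2$ for some $u_k\in B[0,1]$. For $\theta\in(0,1)$ define $z^0:=x^0$ and
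\[
z^{k+1}:=\left(1-\tfrac\gamma2\right)z^k+\tfrac\gamma2(1-\theta)\|z^k\|u_k.
\]
As $\theta\to0$ we have $z^k\to x^k$, so we can fix $\theta$ with $\|z^k-x^k\|\leq\varepsilon/2$ for all $k\leq n$. Since $\|z^{k+1}\|\leq(1-\gamma\theta/2)\|z^k\|$, the nonzero points $z^k$ are distinct. Hence there is a continuous $u:X\to B[0,1]$ with $u(z^k)=u_k$ whenever $k<n$ and $z^k\neq0$. Then $T(x):=(x+(1-\theta)\|x\|u(x))/2$ is a continuous cutter with $\Fix(T)=\{0\}$, and $z^0,\ldots,z^n$ is an orbit of $(1-\gamma)\Id+\gamma T$.

By Theorem \bref{thm:Width}, there are two-level operators $S$, with $12d-11$ blocks and $\Fix(S)=\{0\}$, which tend to $T$ uniformly on $B[0,\|x^0\|]$. This ball is invariant under $(1-\gamma)\Id+\gamma S$, which is the iteration described in the statement. By induction on $k$ and the continuity of $T$, its iterates $\widetilde x^k$ tend to $z^k$ for each $k\leq n$.
\end{proof}

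We turn to the limitations. Say that an operator $S$ is \emph{driven} by continuous convex functions $f_1,\ldots,f_N:X\to\R$ if, for every $x$, the vector $D_S(x)$ is a nonnegative combination of subgradients of these functions at $x$. The coefficients may depend on $x$ in any way.

\begin{thm}\label{thm:Lower}
Let $z\in X$ be a unit vector, and define
\[
T(x):=\tfrac12x+P_{B[0,\,2\|x\|/5]}\left(\tfrac32(x-z)\right).
\]
Then $T$ is a continuous cutter, and every operator $S$ which is driven by $N<\dim X$ functions satisfies $\|S(x)-T(x)\|\geq1/5$ for some $x\in B[z,1/5]$.
\end{thm}
\begin{proof}
The operator $T$ is continuous and $\|T(x)-x/2\|\leq2\|x\|/5$, so it is a cutter with $\Fix(T)=\{0\}$. If $\|u\|=1/5$, then $\frac32\|u\|=\frac3{10}<\frac8{25}\leq\frac25\|z+u\|$. Hence $D_T(z+u)=z/2-u$, and
\begin{equation}\label{eq:Anti}
\ip{D_T(z+u)-D_T(z-u)}{u}=-2\|u\|^2.
\end{equation}
The Borsuk--Ulam theorem \cite{Mat03} says that a continuous map from the sphere of $\R^{N+1}$ to $\R^N$ takes equal values at some pair of antipodal points. Applied in an $(N+1)$-dimensional subspace of $X$, it gives $u$ with $\|u\|=1/5$ and $f_j(z+u)=f_j(z-u)$ for all $j$. By the subgradient inequality, $\ip{g}{u}\geq0$ for $g\in\partial f_j(z+u)$, and $\ip{g}{u}\leq0$ for $g\in\partial f_j(z-u)$. Therefore $\ip{D_S(z+u)-D_S(z-u)}{u}\geq0$. A comparison with \beqref{eq:Anti} shows that $\|S-T\|\geq\|u\|$ at one of the points $z\pm u$.
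\end{proof}

\begin{rem}
Theorem \bref{thm:Lower} has three consequences.
\begin{enumerate}[(i)]
\item An extrapolation of projections onto any closed convex sets $Q_i$ is driven by the single function $\sum_iw_i\dist(\cdot,Q_i)^2$. So one round is not enough when $\dim X\geq2$.
\item A two-level operator with $N$ blocks is driven by its $N$ block functions. So $12d-11$ cannot be replaced by $d-1$ in Theorem \bref{thm:Width}.
\item A member of $\G(C)$ is driven by the squared distances to the finitely many sets from which it is built. So, when $\dim X=\infty$, compact sets cannot be replaced by bounded sets in Theorem \bref{thm:Closure}, however many rounds are allowed.
\end{enumerate}
\end{rem}

Finally, Theorems \bref{thm:Closure} and \bref{thm:Width} cannot be merged.

\begin{prop}\label{prop:Ball}
Let $\dim X\geq2$ and $C:=B[0,1]$. There is a continuous cutter $T$ with $\Fix(T)=C$ such that, for every $N$, it is not approximable by two-level operators over $C$ with $N$ blocks.
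\end{prop}
\begin{proof}
Fix a unit vector $z$. For $x\in B[2z,1/5]$ let $u(x):=(3z-x)/\|3z-x\|$ and $H_x:=\{y\mid\ip{u(x)}{y}\leq1\}$. Then $C\subseteq H_x$, and $x\notin H_x$ because $\ip{3z-x}{x}\geq44/25>6/5\geq\|3z-x\|$. Take a continuous $\chi:X\to[0,1]$ which equals $1$ on $B[2z,1/10]$ and vanishes outside $B[2z,1/5]$. Then $T(x):=\chi(x)P_{H_x}(x)+(1-\chi(x))P_C(x)$ is a continuous cutter with $\Fix(T)=C$.

Choose distinct unit vectors $u_0,\ldots,u_N\in B[z,1/10]$, and put $x_k:=3z-u_k$. Then $D_T(x_k)=\ip{u_k}{x_k-u_k}u_k\neq0$, and so $\ip{\iota(D_T(x_k))}{x_k-u_k}=1$. Suppose that a sequence of two-level operators $S$ over $C$, with block functions $p_1,\ldots,p_N$, converges to $T$ at these points. We omit the index of the sequence.

Fix $k$. By \beqref{eq:Ext}, the vector $\iota(D_S(x_k))$ is eventually a convex combination $\sum_j\alpha_jg_j$ of those vectors $g_j:=\iota(D_{p_j}(x_k))$ which are nonzero. By \beqref{eq:Cutter}, $\ip{g_j}{x_k}\geq1+\|g_j\|$ for these $j$. Hence $\|g_j\|\geq1/\|x_k\|$, and
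\[
0\leq\sum_j\alpha_j\big(\|g_j\|-\ip{g_j}{u_k}\big)\leq\ip{\iota(D_S(x_k))}{x_k-u_k}-1\longrightarrow0.
\]
Choose $j(k)$ with $\alpha_{j(k)}\geq1/N$. Then the direction of $g_{j(k)}$, which is that of $\nabla p_{j(k)}(x_k)$, tends to $u_k$. For $l\neq k$ we have $\ip{u_k}{x_l-x_k}=1-\ip{u_k}{u_l}>0$. By convexity, far enough along the sequence, $p_{j(k)}(x_l)>p_{j(k)}(x_k)$ for all $l\neq k$. Hence the $N+1$ indices $j(0),\ldots,j(N)$ are distinct, which is impossible.
\end{proof}

\section{Concluding remarks}\label{sec:Conclusion}
Continuous cutters were known to be stable under extrapolation. We have shown that, up to limits, no smaller class containing the orthogonal projections is stable, and that two rounds already exhaust the class. Thus any property which holds for all twice extrapolated projections, and which survives uniform limits on compact sets, holds for all continuous cutters. In this sense the generality adopted in \cite{CRZ} is forced by the extrapolation itself.

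The least number of blocks which suffices in dimension $d\geq2$ lies between $d$ and $12d-11$. This determines its order of growth, but we do not know its exact value. We have also not estimated the number of half-spaces inside a block or the ratios between the weights. Both are large in our constructions, which describe what extrapolation can produce and are not proposed as numerical schemes.

\end{document}
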